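# WORST-CASE AND MEAN ORDERS OF SEMISMOOTHNESS FOR PROJECTIONS ONTO SPECTRAHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate of a generalized Newton method applied to a differentiable exact penalty function depends on the order of semismoothness of a metric projection. We prove that the least such order over all spectrahedra described by $N\times N$ matrices is $2^{-\Theta(N^2)}$. This answers a question of Chen, Ma, and Sun, up to the constant in the exponent. We also show that four second-order cone constraints allow arbitrarily small orders as the dimension grows. When the linearization error is averaged, the order is at least the Hölder exponent $\theta$ of two associated error bounds, and its least value is $2^{-\Theta(N)}$. This leads to a Newton method that linearizes the projection at a random point. For an objective with a bounded, locally Lipschitz Hessian, and near a solution where the generalized Hessians of the penalty function are positive definite, the method has order $1+\theta$ in expectation. One can take $\theta=1$ under strict complementarity, and also for convex quadratic constraints with a Slater point.

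**Key words.** spectrahedron, second-order cone, semismoothness, singularity degree, exact penalty function, generalized Newton method

**AMS subject classifications.** 49J52, 49M15, 90C22

## 1. Introduction.

This paper concerns the problem

$$\text{(P)}\qquad \min\ f(x)\quad\text{subject to}\quad x\in C\doteq\{x\in\mathbb R^m: M(x)\doteq A_0+\mathcal Ax\succeq0\},$$

where $f$ is smooth, $A_0$ belongs to the space $\mathbb S^N$ of symmetric $N\times N$ matrices, and $\mathcal A\colon\mathbb R^m\to\mathbb S^N$ is linear. We assume that $M(\bar x)\succ0$ for some $\bar x$, and we call $C$ a *spectrahedron of size $N$*. Strictly feasible systems of affine second-order cone constraints and of convex quadratic inequalities can be written in this form.

For second-order cone programs, Fukuda, Silva, and Fukushima [9] constructed a continuously differentiable exact penalty function and minimized it by a generalized Newton method [12]. The gradient of their function contains the projection onto the cone, and the error of a Newton step contains the error made by linearizing this projection. If the latter is $O(\delta^{1+p})$ at distance $\delta$ from a given point, the projection is called $p$-order semismooth there. The case $p=1$ is the one behind quadratic convergence. It holds for the second-order cone [5], for the positive semidefinite cone [16], and for slices of one second-order cone [17].

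Much less is known for general spectrahedra. Bolte, Daniilidis, and Lewis [3] showed that some positive order holds at each point. Chen, Ma, and Sun [6] gave examples of size $N=4n-2$, built from $2n-1$ three-dimensional second-order cones, whose order is at most $1/(2^n-1)$. They asked how small the order can be as a function of $N$ [6, Question 2]. Their examples suggest the answer $2^{-\Theta(N)}$, which is also the size of the exponent in Sturm's error bound for linear matrix inequalities [15].

In this work, we show that the answer is much smaller. If $p(N)$ denotes the least order over spectrahedra of size $N$, then

$$2^{-\kappa N^2}\le p(N)\le 2^{-\lfloor (N-6)/9\rfloor^2}\qquad\text{for all }N\ge33,\tag{1.1}$$

with an absolute constant $\kappa$. The upper bound holds at a strictly complementary point, so it is not caused by a poor error bound. For second-order cone constraints, we show that four cones already rule out any order independent of the dimension.

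We then show that Sturm's exponent governs the *mean* linearization error. The mean order is at least an error bound exponent $\theta\ge2^{-N}$, and this estimate is attained for each $\theta=2^{-d}$, $d\ge1$. Accordingly, we propose a Newton method for an exact penalty function of (P) that evaluates the Jacobian of the projection at a random point. Under a second-order condition, it has order $1+\theta$ in expectation. On the two families of examples just described, this order is two. Our negative results concern the estimate for a single Newton step, and we do not claim that entire sequences of iterates are slow.

Several ingredients come from elsewhere. Chains of squarings are a classical source of small exponents and are used in [6]. To fit about $N^2$ of them into one matrix inequality, we adapt Strassen's degeneration of a matrix product into independent scalar products [14]. The lower bound in (1.1) uses quantifier elimination, as in the study of the central path in [1]. Evaluating derivatives at random nearby points is familiar from gradient sampling [4], although we use a single sample and a different analysis.

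We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, with the trace inner product on matrices. The adjoint of $\mathcal A$ is $\mathcal A^*$. The Jacobian, B-subdifferential, and Clarke generalized Jacobian of a mapping $P$ are $JP$, $\partial_BP$, and $\partial P$. Constants in $O(\cdot)$ may depend on the data and on the reference point.

Section 2 collects definitions and known results. The examples are constructed in section 3, and the lower bound in (1.1) is proved in section 4. Section 5 treats the mean order, and section 6 presents the algorithm.

## 2. Preliminaries.

Let $P$ be the projection onto $C$. Both $P$ and $z\mapsto P(z)-z$ are nonexpansive, and $P$ is the gradient of the convex function

$$\varphi(z)\doteq\tfrac12\big(\|z\|^2-\operatorname{dist}(z,C)^2\big).$$

Every $V\in\partial P(z)$ is symmetric and satisfies $0\preceq V\preceq I$. By strict feasibility,

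$$x=P(z)\iff x\in C,\quad x-z=\mathcal A^*S,\quad SM(x)=0\ \text{ for some }S\succeq0.\tag{2.1}$$

Fix a point $z^*$. Wherever $P$ is differentiable, hence almost everywhere, we define the *linearization error*

$$e(z)\doteq P(z)-P(z^*)-JP(z)(z-z^*).$$

DEFINITION 2.1. *The* order *of $P$ at $z^*$ is the supremum of all $p\in[0,1]$ such that $e(z)=O(\|z-z^*\|^{1+p})$ as $z\to z^*$. The* mean order *is the supremum of all $p\in[0,1]$ such that the average of $\|e\|$ over $z^*+[-\delta,\delta]^m$ is $O(\delta^{1+p})$ as $\delta\downarrow0$. Their infima over all spectrahedra of size $N$ and all points $z^*$ are denoted by $p(N)$ and $\bar p(N)$, respectively.*

An estimate for $e$ extends to all elements of $\partial P(z)$ by taking limits and convex combinations. Thus the first notion is the usual order of semismoothness. Both $p(N)$ and $\bar p(N)$ are nonincreasing, because an identity block can be appended to $M$.

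The question in [6] is phrased for affine slices of the positive semidefinite cone, which makes no difference. Inside its affine hull, a slice is a spectrahedron of size at most $N$. Conversely, if $\mathcal A$ is injective, then $M(C)$ is a slice, and the two projections have the same worst order [6, Lemma 2.2].

We use standard properties of semialgebraic functions [2, 8], together with the following three results.

LEMMA 2.2. *We have $P(z)-P(z^*)-V(z-z^*)=o(\|z-z^*\|)$ as $z\to z^*$, uniformly in $V\in\partial P(z)$.*

*Proof.* The mapping $P$ is Lipschitz and semialgebraic, so [3] applies. ∎

LEMMA 2.3. *Let $\mathcal Z\subset\mathbb R^2$ be defined by a formula $\forall\varepsilon\in\mathbb R\ \exists y\in\mathbb R^k\ \Phi$, where $\Phi$ is a Boolean combination of sign conditions on real polynomials of degree at most four. Then $\mathcal Z$ is a Boolean combination of sign conditions on polynomials of degree at most $2^{\kappa_0k}$, where $\kappa_0$ is an absolute constant.*

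*Proof.* See [2, Theorem 14.16]. ∎

LEMMA 2.4. *Let $\mathcal L\subset\mathbb S^k$ be an affine subspace that meets the positive semidefinite cone $\mathbb S^k_+$. There is an integer $d\le k$, the* singularity degree, *such that*

$$\operatorname{dist}(Y,\mathcal L\cap\mathbb S^k_+)=O\big(\operatorname{dist}(Y,\mathcal L)^{2^{-d}}\big)$$

*on every bounded subset of $\mathbb S^k_+$. If $\mathcal L$ contains a positive definite matrix, then $d=0$.*

*Proof.* See [15]. ∎

## 3. Construction of projections with small order.

Both constructions place a curve on the boundary of $C$ whose tangent lines pass relatively far from its endpoint. The next lemma converts this property into a bound on the order.

LEMMA 3.1. *Let $g$ be a quadratic polynomial and $\mathcal H$ a linear space of quadratic polynomials. Assume that, for each $h\in\mathcal H$, the function $g+\varepsilon h$ is nonnegative on $C$ whenever $|\varepsilon|$ is small. Suppose that there are $x(t)\in C$ and $h_t\in\mathcal H$ such that, with $\nu(t)\doteq\nabla h_t(x(t))$ and as $t\downarrow0$,*

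$$g(x(t))=0,\qquad x(t)=O(t),\qquad\|\nu(t)\|\to1,\qquad|\langle\nu(t),x(t)\rangle|\ge\kappa t^{1+p}\tag{3.1}$$

*for some $\kappa,p>0$. Put $z^*\doteq-\nabla g(0)$. Then $P(z^*)=0$, and there are $\kappa'>0$ and points $z^k\to z^*$ with*

$$\|e(z^k)\|\ge\kappa'\|z^k-z^*\|^{1+p}>0.\tag{3.2}$$

*In particular, the order of $P$ at $z^*$ is at most $p$.*

*Proof.* By continuity, $0$ belongs to $C$ and minimizes $g$ over $C$. Hence $P(z^*)=0$.

Fix a small $t$. Since $g\pm\varepsilon h_t\ge0$ on $C$ and $g(x(t))=0$, we have $h_t(x(t))=0$. Thus $x(t)$ minimizes $g+\varepsilon h_t$ over $C$ for all small $|\varepsilon|$. With $z(t)\doteq x(t)-\nabla g(x(t))$, this gives

$$P\big(z(t)-\varepsilon\nu(t)\big)=x(t).$$

The mean value theorem [7, Proposition 2.6.5] and the outer semicontinuity of $\partial P$ yield $V\in\partial P(z(t))$ with $V\nu(t)=0$. Since $V$ is symmetric,

$$\big\langle\nu(t),P(z(t))-V(z(t)-z^*)\big\rangle=\langle\nu(t),x(t)\rangle.$$

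The matrix $V$ is a convex combination of limits of Jacobians. Therefore, some point $z$ within distance $t$ of $z(t)$ satisfies $\|e(z)\|\ge\kappa t^{1+p}/2$. As $z-z^*=O(t)$, the result follows. ∎

We begin with second-order cones. Recall that a convex quadratic inequality is one affine second-order cone constraint.

THEOREM 3.2. *For every $n\ge2$, there is a set in $\mathbb R^{2n+4}$, defined by four strictly feasible convex quadratic inequalities, whose projection has order at most $1/n$ at some point.*

*Proof.* Consider the following $n+2$ equations in $\xi=(\xi_0,\dots,\xi_n)$, $\sigma$, and $\tau$:

$$\sigma-\xi_0=0,\qquad\tau-\xi_1=0,\qquad\sigma\xi_i-\tau\xi_{i-1}=0\ \ (2\le i\le n),\qquad\xi_n-\sigma\xi_0=0.$$

We write them as $E\doteq\alpha(\xi)+\sigma\beta(\xi)+\tau\gamma(\xi)=0$, where $\alpha,\beta,\gamma$ are affine. They hold along the curve

$$\xi_i=t^{1+i/n},\qquad\sigma=t,\qquad\tau=t^{1+1/n}\qquad(t>0).$$

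Along this curve, $JE$ has rank $n+2$. Indeed, take a kernel vector that leaves $\xi_0$ fixed, and let $\rho$ be its relative change in $\xi_1$. The linearized equations show that the relative changes in $\sigma$, $\tau$, and $\xi_i$ are $0$, $\rho$, and $i\rho$. The last equation then gives $\rho=0$. Hence the row space of $JE$ is the orthogonal complement of the tangent to the curve.

Let $\nu(t)$ have the components $-(1+1/n)t^{1/n}$ and $1$ in the positions $\xi_0$ and $\xi_1$, and zeros elsewhere. It is orthogonal to the tangent. So we can choose $y(t)\in\mathbb R^{n+2}$ and $\varepsilon(t)>0$ with

$$JE^\top y(t)=\varepsilon(t)\nu(t),\qquad\|y(t)\|\le t.\tag{3.3}$$

For $u=(\xi,y)$, define

$$h_0\doteq0,\qquad h_1\doteq\langle y,\alpha(\xi)\rangle,\qquad h_2\doteq\langle y,\beta(\xi)\rangle,\qquad h_3\doteq\langle y,\gamma(\xi)\rangle.$$

The $\sigma$- and $\tau$-components of (3.3) say that $h_2=h_3=0$ at $u(t)\doteq(\xi(t),y(t))$. Since $E=0$, also $h_1=0$ there.

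Choose $L$ so large that the functions $g_j(a,u)\doteq a-L\|u\|^2-h_j(u)$ are concave, and let

$$C\doteq\{(a,u):g_j(a,u)\ge0,\ j=0,\dots,3\}.$$

This system is strictly feasible. We apply Lemma 3.1 with $g\doteq\sum_jg_j$, with $\mathcal H$ spanned by the functions $h_j=g_0-g_j$, and with

$$x(t)\doteq\big(L\|u(t)\|^2,u(t)\big),\qquad h_t\doteq\big(h_1+th_2+t^{1+1/n}h_3\big)/\varepsilon(t).$$

At $x(t)$, the gradient of $h_t$ with respect to $y$ is $E/\varepsilon(t)=0$. By (3.3), its gradient with respect to $\xi$ is the $\xi$-part of $\nu(t)$. The inner product of this gradient with $x(t)$ is $-t^{1+1/n}/n$. Thus (3.1) holds with $p=1/n$. ∎

For the main construction, we need about $n^2$ quadratic equations inside one matrix inequality of size $O(n)$. We place them in the entries of a matrix product. They then interfere with one another, but only through terms that are negligible along the curve.

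THEOREM 3.3. *For every $n\ge3$, there is a spectrahedron of size $9n+6$, with $\mathcal A$ injective, whose projection has order at most $2^{-n^2}$ at some point $z^*$. At this point, (2.1) holds with a matrix $S$ such that $S+M(P(z^*))\succ0$.*

*Proof.* Put $p\doteq2^{-n^2}$. We divide the proof into four steps.

*Step 1: A system of binomial equations.* For $\ell=1,\dots,n$, introduce the variables $b_\ell,v_{\ell,0},\dots,v_{\ell,n}$, which we call the *variables of layer $\ell$*, and auxiliary variables $y_{\ell,1},\dots,y_{\ell,n}$. Let $u\in\mathbb R^{2n^2+2n}$ collect all of them. The *equations of layer $\ell$* are

$$\begin{aligned}
&v_{\ell,i}\,v_{\ell,i}=y_{\ell,i},\qquad v_{\ell,i-1}\,b_\ell=y_{\ell,i}&&(i=1,\dots,n),\\
&b_\ell\,b_\ell=b_{\ell+1},\qquad v_{\ell,0}\,v_{\ell,0}=v_{\ell+1,n}&&\text{if }\ell<n,\\
&b_n\,b_n=v_{n,0}&&\text{if }\ell=n.
\end{aligned}\tag{3.4}$$

Each layer has at most $2n+2$ equations, and there are $2n^2+2n-1$ in total. We write the $j$th equation of layer $\ell$ as

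$$\alpha_{j\ell}\,\beta_{j\ell}=\gamma_{j\ell},$$

where $\alpha_{j\ell}$ and $\beta_{j\ell}$ are variables of layer $\ell$, and $\gamma_{j\ell}$ is a component of $u$. Assign the weights

$$\operatorname{wt}(b_\ell)\doteq2^{\ell-1},\qquad\operatorname{wt}(v_{\ell,i})\doteq2^{\ell-1}\big(1+2^{-(n-\ell)n-i}\big),\qquad\operatorname{wt}(y_{\ell,i})\doteq2\operatorname{wt}(v_{\ell,i}).$$

The two sides of each equation have the same weight. All weights are integer multiples of $p$ and are at least one. Moreover, $\operatorname{wt}(b_1)=1$ and $\operatorname{wt}(v_{1,n})=1+p$.

The vector $\mathbf 1$ of all ones solves (3.4). At $\mathbf 1$, the Jacobian of (3.4) with respect to the variables other than $b_1$ is nonsingular. To see this, use dots for the components of a kernel vector with $\dot b_1=0$. From $2\dot b_\ell=\dot b_{\ell+1}$, all $\dot b_\ell$ vanish, and then $\dot v_{n,0}=2\dot b_n=0$. The relations

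$$2\dot v_{\ell,i}=\dot y_{\ell,i}=\dot v_{\ell,i-1}+\dot b_\ell,\qquad2\dot v_{\ell,0}=\dot v_{\ell+1,n}$$

now show successively that all remaining components vanish.

*Step 2: Packing the equations into a product.* Define a $(2n+2)\times(3n+2)$ matrix $X(u)$ and a $(3n+2)\times(4n+2)$ matrix $Y(u)$ as follows. For each equation $(j,\ell)$, put

$$X_{j,\,j+\ell}\doteq\alpha_{j\ell},\qquad Y_{j+\ell,\,j+2\ell}\doteq\beta_{j\ell},$$

and set all other entries to zero. Different equations use different positions. Let

$$h_{j\ell}(u)\doteq\big(X(u)Y(u)\big)_{j,\,j+2\ell}-\gamma_{j\ell}.$$

Then $h_{j\ell}$ equals $\alpha_{j\ell}\beta_{j\ell}-\gamma_{j\ell}$ plus some additional terms. Each additional term is the product of a variable of layer $\ell'$ and a variable of layer $\ell''$, where $\ell'+\ell''=2\ell$ and $\ell'\ne\ell$. Such terms can occur only if $\ell<n$, and their weight is at least

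$$2^{\ell'-1}+2^{\ell''-1}\ge\tfrac52\,2^{\ell-1}.$$

On the other hand, for $\ell<n$,

$$\operatorname{wt}(\gamma_{j\ell})\le2\,(1+2^{-n})\,2^{\ell-1}\le\tfrac94\,2^{\ell-1}.$$

Thus every additional term has strictly larger weight than the equation in which it occurs.

*Step 3: The curve.* Substitute $u_i=t^{\operatorname{wt}(u_i)}\xi_i$ in the system $h_{j\ell}(u)=0$, and divide each equation by $t^{\operatorname{wt}(\gamma_{j\ell})}$. By Step 2, the result is a polynomial system in $\xi$ and $\tau\doteq t^p$ that reduces to (3.4) at $\tau=0$. Fix the component of $\xi$ corresponding to $b_1$ at one. By Step 1 and the implicit function theorem, there is an analytic solution $\xi(\tau)$ with $\xi(0)=\mathbf 1$.

We obtain a curve $u(t)=O(t)$ on which all $h_{j\ell}$ vanish. For small $t>0$, their gradients at $u(t)$ are linearly independent, because scaling rows and columns does not change the rank of a Jacobian. Hence these gradients span the orthogonal complement of $u'(t)$.

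Along the curve, $b_1=t$, while $v(t)\doteq v_{1,n}(t)$ satisfies

$$v(t)=t^{1+p}(1+o(1)),\qquad v'(t)=(1+p)\,t^p(1+o(1)).$$

Let $\nu(t)$ have the components $-v'(t)$ and $1$ in the positions $b_1$ and $v_{1,n}$, and zeros elsewhere. It is orthogonal to $u'(t)$, so it is the gradient at $u(t)$ of a linear combination $h_t$ of the $h_{j\ell}$. Furthermore,

$$\|\nu(t)\|\to1,\qquad\langle\nu(t),u(t)\rangle=v(t)-t\,v'(t)=-p\,t^{1+p}(1+o(1)).\tag{3.5}$$

*Step 4: The spectrahedron.* Let $B(u)\doteq[\,X(u)^\top\ \ Y(u)\,]$, which is a $(3n+2)\times(6n+4)$ matrix. The upper right block of $B^\top B$ is $XY$. Let $W\in\mathbb S^{6n+4}$ be partitioned in the same way. For each equation $(j,\ell)$, set the entry $(j,j+2\ell)$ of its upper right block, and the symmetric entry, equal to $\gamma_{j\ell}$. The other entries of $W$, including the diagonal, are new variables $w$. With $x=(u,w)$, define

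$$M(x)\doteq\begin{bmatrix}W&B(u)^\top\\B(u)&I\end{bmatrix},\qquad\text{so that}\qquad C=\{x:W\succeq B(u)^\top B(u)\}.$$

The size is $9n+6$. Every variable is an entry of $M$, so $\mathcal A$ is injective. A large diagonal in $W$ gives strict feasibility.

Let $g\doteq\operatorname{tr}(W-B^\top B)$, and let $\mathcal H$ be spanned by the $h_{j\ell}$. Each $h_{j\ell}$ is an entry of $B^\top B-W$. Hence, for $h\in\mathcal H$, there is a symmetric matrix $H$ with

$$g+\varepsilon h=\langle I+\varepsilon H,\,W-B^\top B\rangle,$$

and this is nonnegative on $C$ for small $|\varepsilon|$.

Since all $h_{j\ell}$ vanish at $u(t)$, we can choose $w(t)=O(t^2)$ so that $W=B^\top B$ at $x(t)\doteq(u(t),w(t))$. By (3.5), condition (3.1) holds, and Lemma 3.1 bounds the order at $z^*=-\nabla g(0)$ by $p$. Finally, $M(0)=\operatorname{diag}(0,I)$ and $\nabla g(0)=\mathcal A^*\operatorname{diag}(I,0)$, which proves the last assertion. ∎

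## 4. A matching lower bound.

We now show that the exponent $N^2$ has the correct growth.

THEOREM 4.1. *There is an absolute constant $\kappa$ such that $p(N)\ge2^{-\kappa N^2}$ for all $N$. Consequently, (1.1) holds.*

*Proof.* The set $C$ is the orthogonal product of $\ker\mathcal A$ and a spectrahedron of size $N$, and the first factor does not contribute to $e$. We may therefore assume that $\mathcal A$ is injective, so $m\le N^2$. Fix $z^*$ and define

$$D(z,\tau)\doteq P(z)-P(z^*)-\frac{P(z+\tau(z-z^*))-P(z)}{\tau},$$

$$\omega(\delta)\doteq\lim_{\varepsilon\downarrow0}\ \sup\big\{\|D(z,\tau)\|:\|z-z^*\|\le\delta,\ 0<\tau<\varepsilon\big\}.$$

The function $\omega$ is nondecreasing, and $\|e(z)\|\le\omega(\|z-z^*\|)$.

First, we show that $\omega(\delta)=o(\delta)$. By the mean value theorem, the quotient in $D$ is a convex combination of vectors $V(z-z^*)$, where $V\in\partial P(z^*+\sigma(z-z^*))$ and $1\le\sigma\le1+\tau$. By Lemma 2.2, each of these vectors equals

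$$\frac{P(z^*+\sigma(z-z^*))-P(z^*)}{\sigma}+o(\delta)=P(z)-P(z^*)+O(\tau\delta)+o(\delta).$$

This proves the claim.

Next, let $\mathcal Z$ be the set of pairs $(\delta,\eta)$ of positive numbers with the following property. For every $\varepsilon>0$, there are $\tau\in(0,\varepsilon)$ and $z,x,x'$ such that

$$\begin{gathered}\|z-z^*\|^2\le\delta^2,\qquad x=P(z),\qquad x'=P(z+\tau(z-z^*)),\\ \|\tau(x-P(z^*))-(x'-x)\|^2\ge\tau^2\eta^2.\end{gathered}$$

By (2.1), the relation $x=P(z)$ holds if and only if there are $N\times N$ matrices $F,G$ with

$$M(x)=FF^\top,\qquad x-z=\mathcal A^*(GG^\top),\qquad F^\top G=0.$$

Hence Lemma 2.3 applies with $k\le1+7N^2$. It describes $\mathcal Z$ by polynomials of degree at most $\Delta\doteq2^{8\kappa_0N^2}$.

If $\omega$ vanishes at some $\delta>0$, the order is one. Otherwise, observe that $(\delta,\eta)$ belongs to $\mathcal Z$ when $0<\eta<\omega(\delta)$ and does not when $\eta>\omega(\delta)$. Thus $\omega$ is semialgebraic, and

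$$\omega(\delta)=a\,\delta^\gamma(1+o(1))\qquad\text{with }a>0,\ \gamma>1.$$

Each point $(\delta,\omega(\delta))$ is on the boundary of $\mathcal Z$. So one nonzero polynomial of degree at most $\Delta$ vanishes at these points for a sequence $\delta\downarrow0$. Two of its monomials $\delta^i\eta^j$ and $\delta^{i'}\eta^{j'}$, with $j\ne j'$, must then satisfy $i+\gamma j=i'+\gamma j'$. Therefore, $\gamma$ is rational with denominator at most $\Delta$, which gives $\gamma\ge1+1/\Delta$.

This proves the lower bound. The upper bound in (1.1) follows from Theorem 3.3 and the monotonicity of $p(N)$. ∎

## 5. The mean order.

Fix $z^*$, and put $x^*\doteq P(z^*)$ and $s^*\doteq x^*-z^*$. We assume that $M(x^*)$ is singular, since otherwise $e$ vanishes near $z^*$. Let the columns of $U$ be an orthonormal basis of $\ker M(x^*)$, and define

$$\mathcal Bh\doteq U^\top(\mathcal Ah)U.$$

If $M$ is given in block diagonal form, we choose $U$ blockwise and let the matrices $S$ and $R$ below range over the corresponding block diagonal matrices. The set of multipliers and the critical cone are

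$$\Lambda\doteq\{R\succeq0:\mathcal B^*R=s^*\},\qquad\Gamma\doteq\{h:\mathcal Bh\succeq0,\ \langle s^*,h\rangle=0\}.$$

By (2.1), $\Lambda$ is nonempty. Since $\mathcal B(\bar x-x^*)\succ0$, a bound on $\mathcal B^*R$ gives a bound on $R\succeq0$.

DEFINITION 5.1. *A number $\theta\in(0,1]$ is an* error bound exponent *at $z^*$ if, for some $\kappa>0$,*

$$\operatorname{dist}(R,\Lambda)\le\kappa\|\mathcal B^*R-s^*\|^\theta\qquad\text{whenever }R\succeq0,\ \|\mathcal B^*R-s^*\|\le1,\tag{5.1}$$

$$\operatorname{dist}(h,\Gamma)\le\kappa\langle s^*,h\rangle^\theta\qquad\text{whenever }\mathcal Bh\succeq0,\ \|h\|\le1.\tag{5.2}$$

PROPOSITION 5.2. *The following statements hold.*

(a) *If $d\le N$ is the larger of the singularity degrees of the systems defining $\Lambda$ and $\mathcal B\Gamma$, then $2^{-d}$ is an error bound exponent.*

(b) *If $\Lambda$ contains a positive definite matrix, that is, if strict complementarity holds, then $\theta=1$ is an error bound exponent.*

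(c) *If $C$ is defined by strictly feasible convex quadratic inequalities, then it has a representation for which $\theta=1$ is an error bound exponent at every point.*

*Proof.* (a) Inequality (5.1) is Lemma 2.4 for the affine space $\{R:\mathcal B^*R=s^*\}$. For (5.2), take $R^*\in\Lambda$, so that $\langle s^*,h\rangle=\langle R^*,\mathcal Bh\rangle$. Apply Lemma 2.4 to $\mathcal Bh$ and the subspace $\operatorname{range}\mathcal B\cap\{R^*\}^\perp$, and then use a right inverse of $\mathcal B$ on its range.

(b) Lemma 2.4 gives (5.1) with $\theta=1$. If $R^*\in\Lambda$ is positive definite, then $\|\mathcal Bh\|=O(\langle s^*,h\rangle)$ whenever $\mathcal Bh\succeq0$. This gives (5.2).

(c) Represent each inequality $\|Gx\|^2\le a(x)$, with $a$ affine, by the block

$$\begin{bmatrix}a(x)&(Gx)^\top\\Gx&I\end{bmatrix}\succeq0.$$

Its kernel has dimension at most one. Thus $\mathcal Bh$ and $R$ are diagonal, and both estimates follow from Hoffman's bound [10]. ∎

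In particular, $\theta=1$ at the points constructed in Theorems 3.2 and 3.3.

The analysis rests on the fact that $e$ is a gradient. Define the locally Lipschitz semialgebraic function

$$\psi(z)\doteq2\big(\varphi(z)-\varphi(z^*)\big)-\langle P(z)+P(z^*),z-z^*\rangle.$$

Since $\nabla\varphi=P$ and $JP$ is symmetric, we have $\nabla\psi=e$ wherever $P$ is differentiable. With $x=P(z)$ and $s=x-z$, the identity $2\varphi(z)=\|x\|^2-2\langle x,s\rangle$ gives

$$\psi(z)=-\langle s+s^*,x-x^*\rangle.\tag{5.3}$$

PROPOSITION 5.3. *If $\theta$ is an error bound exponent at $z^*$, then $\psi(z)=O(\|z-z^*\|^{2+\theta})$.*

*Proof.* Let $\delta\doteq\|z-z^*\|>0$ be small, and put $h\doteq x-x^*$. Then $\|h\|\le\delta$ and $\|s-s^*\|\le\delta$. Take $S$ as in (2.1). It is bounded, because $\langle S,M(\bar x)\rangle=\langle s,\bar x-x\rangle$.

Partition $X\doteq M(x)$, $X^*\doteq M(x^*)$, and $S$ according to the range and the kernel of $X^*$. Then $X^*_{11}\succ0$, $X_{12}=O(\delta)$, and $X_{22}=\mathcal Bh$. Put

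$$R\doteq S_{22},\qquad T\doteq X_{11}^{-1}X_{12}=O(\delta),\qquad Q\doteq T^\top X_{11}T=O(\delta^2).$$

The relations $X\succeq0$ and $XS=0$ give

$$\mathcal Bh-Q\succeq0,\qquad(\mathcal Bh-Q)R=0,\qquad S_{12}=-TR,\qquad S_{11}=TRT^\top.\tag{5.4}$$

The first two blocks of $S$ are thus $O(\delta)$, and so

$$\mathcal B^*R-s^*=s-s^*+O(\delta)=O(\delta).\tag{5.5}$$

Moreover, since $X_{11}-X^*_{11}=O(\delta)$,

$$-\langle s,h\rangle=\langle S,X^*\rangle=\langle R,T^\top X^*_{11}T\rangle=\langle R,Q\rangle+O(\delta^3)=\langle R,\mathcal Bh\rangle+O(\delta^3).$$

Together with (5.3), this yields

$$\psi(z)=\langle\mathcal B^*R-s^*,h\rangle+O(\delta^3).\tag{5.6}$$

For an upper bound, use (5.1) and (5.5) to choose $\bar R\in\Lambda$ with $R-\bar R=O(\delta^\theta)$. By (5.4),

$$\langle\mathcal B^*R-s^*,h\rangle=\langle R-\bar R,Q\rangle-\langle\bar R,\mathcal Bh-Q\rangle\le\|R-\bar R\|\,\|Q\|=O(\delta^{2+\theta}).$$

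For a lower bound, note that $\langle s,h\rangle\le0$. Hence

$$0\le\langle s^*,h\rangle\le\langle s^*-s,h\rangle\le\delta^2.\tag{5.7}$$

Applying (5.2) to $h/\delta$, we find $\bar h\in\Gamma$ with $h-\bar h=O(\delta^{1+\theta})$. Since $\langle\mathcal B^*R-s^*,\bar h\rangle=\langle R,\mathcal B\bar h\rangle\ge0$, it follows from (5.5) that

$$\langle\mathcal B^*R-s^*,h\rangle\ge\langle\mathcal B^*R-s^*,h-\bar h\rangle\ge-O(\delta^{2+\theta}).$$

As $\theta\le1$, the result follows from (5.6). ∎

A small function may have a large gradient at some points, as the examples in section 3 show. For a semialgebraic function, however, the gradient must be small on average.

THEOREM 5.4. *Let $\theta$ be an error bound exponent at $z^*$. There is $\kappa>0$ such that, for all small $\delta$ and every cube $\Omega=z+[-\mu,\mu]^m$ contained in the ball of radius $\delta$ about $z^*$,*

$$\frac1{\operatorname{vol}\Omega}\int_\Omega\|e\|\le\kappa\,\frac{\delta^{2+\theta}}{\mu}.$$

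*In particular, the mean order of $P$ at $z^*$ is at least $\theta$.*

*Proof.* The restrictions of $\psi$ to lines parallel to the coordinate axes form a semialgebraic family. Hence there is an integer $J$ such that each such line splits into at most $J$ intervals on which $\psi$ is monotone [8]. The variation of $\psi$ along a coordinate segment in $\Omega$ is therefore at most $2J\sup_\Omega|\psi|$. By Fubini's theorem,

$$\int_\Omega\|e\|\le\sum_{i=1}^m\int_\Omega|\partial_i\psi|\le2mJ\,(2\mu)^{m-1}\sup_\Omega|\psi|.$$

Proposition 5.3 completes the proof. ∎

The next example, which uses a chain of squarings as in [6], shows that the exponent cannot be improved.

PROPOSITION 5.5. *For every $d\ge1$, there are a spectrahedron of size $2d+2$ and a point at which $\theta=2^{-d}$ is an error bound exponent and the mean order equals $\theta$.*

*Proof.* Let $x=(u,v,y_0,\dots,y_d)$, and define $C$ by

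$$\begin{bmatrix}1&u\\u&y_d\end{bmatrix}\succeq0,\qquad\begin{bmatrix}v&y_i\\y_i&y_{i+1}\end{bmatrix}\succeq0\quad(i=0,\dots,d-1).$$

This system is strictly feasible. Take $x^*=0$, let $s^*$ be the unit vector of the coordinate $y_d$, and put $z^*=-s^*$. The last $d$ blocks imply

$$|y_i|\le v^{1-2^{i-d}}\,y_d^{\,2^{i-d}}\qquad(i<d).\tag{5.8}$$

Since $\Gamma$ consists of the vectors with $v\ge0$ and all $y_i=0$, this proves (5.2).

For (5.1), write $R=\operatorname{diag}(r,R_0,\dots,R_{d-1})$, where $R_i$ has diagonal entries $\alpha_i,\gamma_i$ and off-diagonal entry $\beta_i$. If $\|\mathcal B^*R-s^*\|=\varepsilon\le1$, then

$$\textstyle\sum_i\alpha_i\le\varepsilon,\qquad|2\beta_i+\gamma_{i-1}|\le\varepsilon\ \ (1\le i<d),\qquad|r+\gamma_{d-1}-1|\le\varepsilon.$$

As $R$ is bounded and positive semidefinite, all $\beta_i$, and all $\gamma_i$ with $i<d-1$, are $O(\sqrt\varepsilon)$. Hence $\operatorname{dist}(R,\Lambda)=O(\sqrt\varepsilon)$, and $\theta$ is an error bound exponent.

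Now let $z=z^*+\delta h$ with $h\in(1,2)^m$ and $\delta$ small, and let $x=P(z)$. Recall that $\langle z-x,x'-x\rangle\le0$ for all $x'\in C$. We have $x=O(\delta)$, and $y_d=O(\delta^2)$ by (5.7). Increasing $v$ preserves feasibility, so $v\ge\delta$. By (5.8), $y_i=o(\delta)$ for $i<d$. Increasing such a $y_i$ must therefore violate feasibility, which means that $y_i=\sqrt{vy_{i+1}}$. Thus

$$y_0=v^{1-\theta}y_d^\theta.$$

We also have $y_d\ge\delta^2/100$. Otherwise $|u|\le\delta/10$, and replacing $(u,y_d)$ by $(\delta/5,\delta^2/25)$ gives a point $x'\in C$ with

$$\langle z-x,x'-x\rangle\ge\tfrac9{100}\delta^2-\tfrac1{25}\delta^2>0.$$

Consequently, $y_0/\delta$ lies between two positive multiples of $\delta^\theta$, uniformly in $h$.

For almost every $h$ and almost every $\tau>0$,

$$\frac{d}{d\tau}\,\frac{P(z^*+\tau h)}{\tau}=-\frac{e(z^*+\tau h)}{\tau^2}.$$

Integrating the $y_0$-component, first in $\tau$ and then in $h$, gives

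$$\int_0^\delta\tau^{-2}\int_{(1,2)^m}\|e(z^*+\tau h)\|\,dh\,d\tau\ge\kappa\,\delta^\theta$$

for some $\kappa>0$. If the mean order exceeded $\theta$, the left-hand side would be $o(\delta^\theta)$. So the mean order is at most $\theta$, and equality follows from Theorem 5.4. ∎

COROLLARY 5.6. *For $N\ge4$, we have $2^{-N}\le\bar p(N)\le2^{1-\lfloor N/2\rfloor}$.*

*Proof.* Combine Proposition 5.2(a), Theorem 5.4, and Proposition 5.5. ∎

## 6. The algorithm.

We return to (P). Assume that $f$ is bounded below on $C$, that $\nabla^2f$ is locally Lipschitz, and that its spectral norm is at most $L$ on $\mathbb R^m$. Fix $c>L$, and define

$$z_c(x)\doteq x-\frac{\nabla f(x)}c,\qquad Z(x)\doteq I-\frac{\nabla^2f(x)}c\succ0,\qquad r(x)\doteq x-P(z_c(x)),$$

$$w_c(x)\doteq f(x)+\frac c2\operatorname{dist}(z_c(x),C)^2-\frac{\|\nabla f(x)\|^2}{2c}.$$

When $C$ is a cone, $w_c$ is the augmented Lagrangian with $\nabla f(x)$ inserted as the multiplier estimate, in the manner of [9]. For general $C$, it is known as the forward-backward envelope [11, 13].

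The value $w_c(x)$ is the minimum of $f(x)+\langle\nabla f(x),y-x\rangle+\frac c2\|y-x\|^2$ over $y\in C$. From this description and by differentiation, we obtain

$$\nabla w_c(x)=cZ(x)r(x),\qquad w_c\big(P(z_c(x))\big)\le f\big(P(z_c(x))\big)\le w_c(x)-\frac{c-L}2\|r(x)\|^2.\tag{6.1}$$

Also, $w_c\le f$ on $C$. Thus $w_c$ has the same stationary points, infimum, and global minimizers as (P).

When third derivatives are omitted, as in [9, section 6], the generalized Newton direction for $w_c$ solves

$$\big(I-VZ(x)\big)d=-r(x),\qquad V\in\partial_BP(z_c(x)).\tag{6.2}$$

The examples in section 3 limit this step even for the simplest objective.

PROPOSITION 6.1. *Let $C$ and $z^*$ be as in Theorem 3.2 or Theorem 3.3, with $p=1/n$ or $p=2^{-n^2}$, respectively. Let $f(x)=\frac12\|x-2z^*\|^2$ and $c=2$, so that the solution of* (P) *is $0$. There are $\kappa>0$ and nonzero points $x^k\to0$ at which the direction* (6.2)*, with $V=JP(z_c(x^k))$, satisfies $\|x^k+d\|\ge\kappa\|x^k\|^{1+p}$.*

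*Proof.* Here $z_c(x)=z^*+x/2$ and $Z=I/2$. So (6.2) reads $(I-V/2)(x+d)=e(z_c(x))$. Since $0\prec I-V/2\preceq I$, the result follows from (3.2) with $x^k\doteq2(z^k-z^*)$. ∎

Theorem 5.4 suggests linearizing $P$ at a random point, whose distance from $z_c(x)$ is comparable to the residual. Like (6.2), the resulting method requires evaluations of $P$, one Jacobian of $P$, and one linear system per iteration.

ALGORITHM 6.2 (Newton method with a random linearization point).

1. *Choose $x^0\in\mathbb R^m$ and $c>L$. Set $k\doteq0$.*
2. *If $r(x^k)=0$, stop.*
3. *Put $z^k\doteq z_c(x^k)$ and $\mu_k\doteq\|r(x^k)\|$. Draw $\hat z^k$ uniformly from $z^k+[-\mu_k,\mu_k]^m$, and set $V_k\doteq JP(\hat z^k)$.*
4. *Solve $\big(I-V_kZ(x^k)\big)d^k=P(\hat z^k)+V_k(z^k-\hat z^k)-x^k$. If the matrix is singular, set $d^k\doteq0$.*
5. *Let $x^{k+1}$ be whichever of $x^k+d^k$ and $P(z^k)$ has the smaller value of $w_c$. Set $k\doteq k+1$ and go to step 2.*

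With probability one, every $V_k$ exists. The local analysis uses the following second-order condition.

*Assumption* 6.3. The point $x^*$ is stationary for (P). With $z^*\doteq z_c(x^*)$ and $Z_*\doteq Z(x^*)$, we have $Z_*-Z_*VZ_*\succ0$ for all $V\in\partial_BP(z^*)$.

This says that the generalized Hessians of $w_c$ at $x^*$ are positive definite, which is the property established for second-order cone programs in [9, Theorem 5.7]. It holds whenever $\nabla^2f(x^*)\succ0$, since then $0\prec Z_*\prec I$.

THEOREM 6.4. *With probability one, every accumulation point of a sequence generated by Algorithm* 6.2 *is stationary for* (P)*. Suppose that $x^*$ satisfies Assumption* 6.3*, and let $\theta$ be an error bound exponent at $z^*$. Then there are $\kappa>0$ and a neighborhood of $x^*$ such that, once an iterate enters this neighborhood, the method terminates at $x^*$ or converges to it superlinearly, and*

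$$\mathbb E\big[\,\|x^{k+1}-x^*\|\ \big|\ x^k\,\big]\le\kappa\,\|x^k-x^*\|^{1+\theta}.$$

*Proof.* By (6.1) and step 5, $w_c$ decreases by at least $\frac{c-L}2\|r(x^k)\|^2$ at each iteration. Since $w_c$ is bounded below, $r(x^k)\to0$. This proves the first assertion.

For $x$ near $x^*$ and $V\in\partial_BP(z_c(x))$, Lemma 2.2 gives

$$r(x)=(I-VZ_*)(x-x^*)+o(\|x-x^*\|).$$

By Assumption 6.3 and the outer semicontinuity of $\partial_BP$, the matrices $Z_*(I-VZ_*)$ are uniformly positive definite. Hence $\|r(x)\|$ lies between two positive multiples of $\|x-x^*\|$. By (6.1), $\langle\nabla w_c(x),x-x^*\rangle$ lies between two positive multiples of $\|x-x^*\|^2$. Integrating along rays, we see that the same is true of $w_c(x)-w_c(x^*)$.

Let $\rho\doteq\|x^k-x^*\|>0$ be small. The cube in step 3 has side comparable to $\rho$ and lies within distance $O(\rho)$ of $z^*$. In particular, $I-V_kZ(x^k)$ has a uniformly bounded inverse. Using $x^*=P(z^*)$ and step 4, we obtain

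$$\big(I-V_kZ(x^k)\big)(x^k+d^k-x^*)=e(\hat z^k)+V_k\big(z^k-z^*-Z(x^k)(x^k-x^*)\big).$$

The last term is $O(\rho^2)$. Both candidates in step 5 are within $O(\rho)$ of $x^*$, and $w_c(x^{k+1})\le w_c(x^k+d^k)$. The two-sided growth of $w_c$ therefore yields

$$\|x^{k+1}-x^*\|=O\big(\|x^k+d^k-x^*\|\big)=O\big(\|e(\hat z^k)\|+\rho^2\big).$$

By Lemma 2.2, the right-hand side is $o(\rho)$ uniformly in the sample, which gives superlinear convergence. By Theorem 5.4, its conditional expectation is $O(\rho^{1+\theta})$. ∎

By Proposition 5.2, the order in expectation is always at least $1+2^{-N}$ under Assumption 6.3. It is at least two under strict complementarity and for strictly feasible convex quadratic constraints. In particular, it is at least two on both problems of Proposition 6.1.

## 7. Conclusions.

The least order of semismoothness of a projection onto a spectrahedron of size $N$ is $2^{-\Theta(N^2)}$, while the least mean order is $2^{-\Theta(N)}$. Neither strict complementarity nor a bound of four on the number of second-order cones gives a uniform worst-case order. The mean order is controlled by error bounds, and a Newton method with a random linearization point attains the corresponding rate under a second-order condition. We have not determined the constants in the two exponents, the case of two or three second-order cones, or the numerical performance of the method.
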